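# The Nyquist Rate for Unpaired Snapshots of $n$ Cells Is $\lfloor\log_2 n\rfloor+1$ Times the Classical Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A single-cell time course records populations but does not say which cell became which. Jafari, Shakeri and Daneshmand (2026) proposed that the measurement time gap acts as a Nyquist rate for recovering this correspondence. We prove the corresponding sampling theorem and determine its exact constant. Consider $n$ bandlimited trajectories, observed at each measurement time as an unordered multiset. For equally spaced times, the critical sampling rate is $n$ times the classical Nyquist rate. An arbitrarily small random jitter of the times lowers this factor to $\lfloor\log_2 n\rfloor+1$, the number of binary digits of $n$, and no schedule of lower density works. Above this rate, almost every jittered schedule determines all populations simultaneously, in every dimension, with Hölder stability from finitely many noisy snapshots. We assume neither linear dynamics nor separation between cells. The constant comes from a reduction modulo two, and a Cartan-type estimate for random determinants carries it from polynomials to bandlimited functions.

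## 1. Introduction

Perturbation experiments follow the response of cells to a drug or a genetic edit. The snapshots are unpaired, so the analyst must infer the correspondence between them together with the dynamics (Schiebinger et al., 2019; Bunne et al., 2023).

Jafari et al. (2026) argue that the timing of measurements decides whether this can be done. They show that optimal transport recovers the pairing of two snapshots when the gap is below $\sqrt{(1-\delta)/(2nL^2)}$. Here $L$ bounds the speed of the cells and $\delta$ is a restricted isometry (RIP) constant of the initial states. They interpret this gap as an analogue of the Nyquist rate, ask about its dependence on $n$, and note that RIP is difficult to certify.

Shannon's theorem (Shannon, 1949) needs only a bandwidth, reconstructs the signal between measurements, and has a matching converse. We ask for a theorem with these three properties when the labels are lost. **We prove that losing the labels of $n$ cells multiplies the Nyquist rate by exactly $\lfloor\log_2 n\rfloor+1$. Randomly jittered measurement times attain this rate, whereas equally spaced times require a factor of $n$.** For a million cells, the two factors are $20$ and $10^6$.

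The result concerns what the data determine. We do not give an efficient decoder at the optimal rate.

## 2. Related Work

Three lines of work are relevant: (1) matching of snapshots, (2) sampling without labels, and (3) interpolation under subspace constraints.

**(1) Matching of Snapshots** Guarantees for two snapshots use geometric or distributional hypotheses, such as RIP (Jafari et al., 2026) or Gaussian states (Niu et al., 2026). We use a time course and impose no condition on the arrangement of the cells.

**(2) Sampling Without Labels** Unnikrishnan et al. (2018) study one finite-dimensional signal with permuted samples. Thakur (2011) recovers a real bandlimited function from unsigned samples above twice the Nyquist rate, which is our case $n=2$. The closest model is that of Koka et al. (2022), where $nK$ shuffled samples determine $n$ signals in a generic $K$-dimensional space.

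That finite-dimensional problem is the recovery of $n$ points from one-dimensional projections. Matoušek et al. (2008) show that $m$ generic directions in the plane determine $2^{\Omega(m/\log m)}$ points, and they describe the cube construction used in our converse. Dym et al. (2025) extend that construction to $\mathbb R^K$. See also Lester & Sørensen (2026) for recent work on the number of projections. The use of random times against aliasing goes back to Shapiro & Silverman (1960).

**(3) Interpolation Under Subspace Constraints** Our proof borrows several ideas. Lemma B.1 uses the basis update of Beckermann & Labahn (1994), and is close to the analysis of random Reed–Solomon codes by Levi et al. (2025). Its slope condition also appears in subspace designs and discrete Brascamp–Lieb inequalities (Brakensiek et al., 2025a;b). Lemma B.2 is a form of semistable reduction (Langton, 1975). Lemma B.3 adapts the minimum-distance argument for Reed–Muller codes, and the root count after it follows the tensor product argument of Faltings & Wüstholz (1994). Revealing random points one at a time, while tolerating a few failures, follows Guo & Zhang (2023).

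**Challenge.** Bandlimited functions form an infinite-dimensional space, and an infinite time course has uncountably many relabelings. Avoiding finitely many algebraic coincidences is therefore not enough. Moreover, the experimenter cannot choose generic measurement directions, only the times.

## 3. Problem Statement

A *population* is a tuple $X=(x_1,\dots,x_n)$ of trajectories $x_i:\mathbb R\to\mathbb R^d$. This includes the model $x_i(t)=F_t(x_i(0))$, but no common transition map is required. The *snapshot* at time $t$ is the multiset $\{x_1(t),\dots,x_n(t)\}$. For a set $I$ of times, let

$$\operatorname{dist}_I(X,Y)=\min_{\sigma\in S_n}\ \max_{i}\ \sup_{t\in I}\|x_i(t)-y_{\sigma(i)}(t)\|,$$

and write $\operatorname{dist}_t$ when $I=\{t\}$.

A schedule $0\le t_0<t_1<\cdots$ is *tracking* if, for all populations satisfying Assumption 4.1 below,

$$\operatorname{dist}_{t_k}(X,Y)=0\ \text{ for all }k\quad\Longrightarrow\quad \operatorname{dist}_{\mathbb R}(X,Y)=0 .$$

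On the left the permutation may change with $k$. On the right one permutation serves all times. The *upper density* of a schedule is $\limsup_{R\to\infty}\sup_s\#\{k:t_k\in[s,s+R]\}/R$. Throughout,

$$b=\lfloor\log_2 n\rfloor+1 .$$

## 4. Sampling Rate Analysis

### 4.1. Assumptions

**Bandlimited dynamics.** We choose the unit of time so that the classical Nyquist gap is $1$.

**Assumption 4.1** (Bandlimited Trajectories)**.** *Each trajectory is continuous, satisfies $\sup_t\|x_i(t)\|\le1$, and has Fourier transform supported in $[-\pi,\pi]$.*

Let $\mathcal B$ be the class of scalar trajectories of this kind. Equivalently, $\mathcal B$ consists of the real entire functions with $|h(z)|\le e^{\pi|\operatorname{Im}z|}$. By Bernstein's inequality, every trajectory is $\pi$-Lipschitz in time.

**Example 4.2** (Nonlinear responses)**.** *Let $A$ be skew-symmetric with $\|A\|\le\pi/p$, and let $\Phi$ be a polynomial map of degree $p$. After scaling, $t\mapsto\Phi(e^{tA}a)$ satisfies Assumption 4.1. So does any bounded input convolved with an integrable kernel whose spectrum lies in $[-\pi,\pi]$. Each cell may follow its own dynamics, and cells may collide.*

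**Jittered measurements.** The schedule is our only source of randomness.

**Definition 4.3** (Jittered Schedule)**.** For a gap $\Delta>0$ and an amplitude $\theta\in(0,1]$, let $t_k=(k+\xi_k)\Delta$, where $\xi_0,\xi_1,\dots$ are independent and uniform on $[0,\theta]$.

### 4.2. Nyquist Rate for Unpaired Snapshots

**Theorem 4.4.** *Define the critical gap*

$$\Delta_\star:=\frac1{\lfloor\log_2n\rfloor+1}.$$

- ***Trackable regime** ($\Delta<\Delta_\star$). For every $\theta\in(0,1]$, the jittered schedule is almost surely tracking. Moreover, almost surely there are $c>0$ and $R_0$ such that, for all $d$, all $R\ge R_0$ and all $X,Y$ satisfying Assumption 4.1,*

$$\max_{t_k\le R}\operatorname{dist}_{t_k}(X,Y)\le e^{-R}\quad\Longrightarrow\quad\operatorname{dist}_{[-cR,cR]}(X,Y)\le e^{-cR}.\tag{1}$$

- ***Untrackable regime** ($\Delta>\Delta_\star$). No schedule of upper density at most $1/\Delta$ is tracking, even for $d=1$.*

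*Appendix A contains the proof.*

The populations may be chosen after the schedule is drawn. The following elementary comparison shows that equal spacing cannot replace jitter once $n\ge3$.

**Proposition 4.5.** *The schedule $t_k=k\Delta$ is tracking if and only if $\Delta<1/n$.*

Appendix D proves this. The obstruction is a wheel with $n$ identical spokes, whose direction of rotation is invisible at certain frame rates. Jitter removes this resonance. It cannot remove the cube construction, in which $2^{b-1}$ cells are built from $b$ signals that each vanish at a fraction $1/b$ of the times. The main work is to show that no configuration is worse than the cube.

*Table 1.* Critical sampling rate, as a multiple of the classical Nyquist rate.

| Number of cells | 1 | 2 | 3 | 100 | $10^4$ | $10^6$ |
|---|---|---|---|---|---|---|
| Equal spacing | 1 | 2 | 3 | 100 | $10^4$ | $10^6$ |
| Jitter (optimal) | 1 | 2 | 2 | 7 | 14 | 20 |

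## 5. Model Complexity Analysis

### 5.1. Trajectories with finitely many parameters

The same constant relates the size of a polynomial model to the number of snapshots it needs.

**Theorem 5.1.** *For every $n$ there is $C_n$ such that the following holds for all sufficiently large $K$. Snapshots at $m\ge bK+C_n\sqrt K$ algebraically independent times determine any $n$ polynomial trajectories of degree less than $K$, up to relabeling. No set of $m\le b(K-1)$ times does so.*

The proof is in Appendix B.2. Evaluating a polynomial is a projection of its coefficient vector. Hence, for fixed $n$, the least number of projections that determine every $n$-point multiset in $\mathbb R^K$ is $(b+o(1))K$. The lower bound here is due to Dym et al. (2025).

### 5.2. A minimal solver

Suppose every state is observed with error at most $\varepsilon$, and put $R=\log(1/(2\varepsilon))$. Enumerate the orderings of the snapshots taken in $[0,R]$. For each choice, solve the convex problem of finding trajectories that satisfy Assumption 4.1 and lie within $\varepsilon$ of the ordered data. Return any feasible population.

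In the trackable regime, for small $\varepsilon$, (1) shows that the output is within $(2\varepsilon)^c$ of the truth on $[-cR,cR]$. The solver uses at most $1+R/\Delta$ snapshots, but its search is exponential.

## 6. Alternative Views

**Geometry-first view.** If cells stay far apart relative to their motion between frames, consecutive snapshots can be linked directly. Theorem 4.4 gives the exact cost of dispensing with separation. Its hypotheses are not comparable with those of Jafari et al. (2026), since we ask for more regularity in time and nothing in space. Without separation, Lipschitz continuity is insufficient: two cells that meet between measurements may either cross or turn back.

**Gap-first view.** One might describe a design by its average gap alone. For $1/n\le\Delta<1/b$, however, the equally spaced schedule fails, while arbitrarily small perturbations of it succeed.

## 7. Discussion and Limitations

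The constants $c$ and $R_0$ depend on $n$, $\Delta$, $\theta$ and the realized schedule, and our proof does not estimate them. Table 1 therefore gives identifiability thresholds, with no claim about the precision a laboratory would need. Effective constants, efficient decoding and the boundary case $\Delta=\Delta_\star$ remain open.

As in Jafari et al. (2026), every snapshot contains the same $n$ latent trajectories. For a destructive assay, these can represent $n$ equally abundant clones, with sampling error counted in $\varepsilon$.

Multiplicities are essential to the logarithmic rate. Suppose unknown growth and death leave only the support of each snapshot informative. Split any schedule of upper density below $n-1$ into $n-1$ classes, and choose a nonzero $h_j\in\mathcal B$ vanishing on class $j$, as in Appendix A. Then $\{h_1,\dots,h_{n-1}\}$ and $\{0,h_1,\dots,h_{n-1}\}$ have the same support at every measurement.

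## A. Proof of Theorem 4.4 (Nyquist Rate for Unpaired Snapshots)

**Restated Theorem.** If $1/\Delta>b$, the jittered schedule almost surely satisfies (1) and is tracking. No schedule of upper density below $b$ is tracking.

### A.1. Ingredients

The first ingredient is algebraic and is proved in Appendix B.

**Proposition A.1.** *Let $V$ be a finite-dimensional rational vector space with subspaces $H_1,\dots,H_P$, where $P\ge1$ and repetitions are allowed. Let $\nu:V\to\mathbb Z$ be nonzero, have at most $2n$ support points, and sum to zero on every coset of every $H_\ell$.*

*Then some subspace $U$ of dimension $w\ge1$ has the following property. Fix a basis of $U$, and let $B_\ell$ be a rational matrix whose rows span $U\cap H_\ell$ in that basis. For positive integers $r,K$ with $K\le rP/b-2Pw^2$, the system*

$$B_\ell\,v(\tau_{\ell j})=0\quad(\ell\le P,\ j\le r),\qquad v\in\mathbb C[z]^w,\ \deg v<K,$$

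*has only the zero solution whenever $(\tau_{\ell j})$ lies outside the zero set of a certain nonzero rational polynomial.*

The second ingredient passes from polynomials to $\mathcal B$. A *template* consists of a nonempty set $\Sigma\subseteq S_n$, positive integers $r_\sigma$ and rational matrices $B_\sigma$ with $w$ columns for $\sigma\in\Sigma$, integers $K>Q\ge1$, and a rational $\kappa>0$. We require that, for some points $\tau_{\sigma j}$ ($j\le r_\sigma$) on the unit circle, no nonzero $v\in\mathbb C[z]^w$ of degree less than $K$ satisfies all the equations $B_\sigma v(\tau_{\sigma j})=0$. There are countably many templates.

A *window* is an interval $[s,s+T]$ with $T\in Q\mathbb N$, $s\in\mathbb Z$ and $0\le s\le T^2$. A *typing* assigns a permutation $\sigma(k)$ to each slot $[k\Delta,(k+1)\Delta]$ inside the window. Divide the window into $q$ equal *blocks*. The typing is *$q$-rich* if every block contains at least $(r_\sigma/Q+\kappa)T/q$ slots of each type $\sigma\in\Sigma$.

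**Proposition A.2.** *Fix $n,\Delta,\theta$ and a template. There are $q\in\mathbb N$ and $\gamma>0$ such that, almost surely, the following holds for all sufficiently long windows and all $q$-rich typings. If $u\in\mathcal B^w$ satisfies $\|B_{\sigma(k)}u(t_k)\|\le e^{-T}$ for every slot with type in $\Sigma$, then $\|u\|\le e^{-\gamma T}$ on the middle third of the window.*

Appendix C proves this. We also need a uniform version of the classical bound on the logarithmic integral.

**Lemma A.3.** *If $h\in\mathcal B$, $\rho\ge1$ and $\max_{[-\rho,\rho]}|h|\ge e^{-\rho}$, then $\int_\rho^\infty x^{-2}\log(1/|h(x)|)\,dx\le C$, where $C$ is absolute.*

*Proof.* Let $x_0$ attain the maximum. On the circle $|z-x_0|=\rho$, the function $\pi\rho-\log|h|$ is nonnegative. By subharmonicity its mean is at most $(\pi+1)\rho$. One third of the circle has $\operatorname{Im}z\ge\rho/2$, so some $z_0$ on that arc satisfies $\pi\rho-\log|h(z_0)|\le3(\pi+1)\rho$.

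The function $h(z)e^{i\pi z}$ is bounded by $1$ in the upper half-plane. The Poisson inequality gives

$$3(\pi+1)\rho\ \ge\ \frac1\pi\int_{\mathbb R}\frac{\operatorname{Im}z_0}{|x-z_0|^2}\log\frac1{|h(x)|}\,dx .$$

Finally, $|x-z_0|\le3x$ for $x\ge\rho$. ∎

### A.2. Trackable regime

Fix a schedule for which Proposition A.2 holds for every template. It suffices to prove (1). Tracking follows on letting $R\to\infty$, because one permutation must work for arbitrarily large $R$.

**Reduction to $d=1$.** Assume the scalar case, and let $v_{ij}$ be a value of $x_i-y_j$ of largest norm on $[-cR,cR]$. These vectors span a space of dimension at most $n^2$, which we may assume is nonzero. With positive probability, a random unit vector $e$ in that space has $|\langle e,v_{ij}\rangle|\ge c_n\|v_{ij}\|$ for all $i,j$, where $c_n>0$ depends only on $n$. Apply the scalar case to the projections on $e$. Halving $c$ and increasing $R_0$ absorbs $c_n$.

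**Contradiction hypothesis.** Suppose the scalar case fails. For every $m$ there are then $R_m\ge m^2$ and populations $X_m,Y_m$ whose snapshots are $e^{-R_m}$-close at all $t_k\le R_m$, while

$$\operatorname{dist}_{[-R_m/m,\,R_m/m]}(X_m,Y_m)>e^{-R_m/m}.\tag{2}$$

**Step 1: a rational configuration.** For $a\in\mathbb Q^{2n}$, put $h_m^a=\sum_i(a_ix_{m,i}+a_{n+i}y_{m,i})$. Let $\rho_m(a)\in[1,\infty]$ be the least $\rho\ge1$ with $\max_{[-\rho,\rho]}|h_m^a|\ge e^{-\rho}$. Pass to a subsequence along which $\rho_m(a)/R_m$ converges in $[0,\infty]$ for every $a$.

Let $Z$ be the set of $a$ with positive limit. Equivalently, $a\in Z$ if there is $c'>0$ such that $|h_m^a|<e^{-c'R_m}$ on $[-c'R_m,c'R_m]$ for all large $m$. Thus $Z$ is a subspace.

Let $V=\mathbb Q^{2n}/Z$, write $\bar e_i$ for the images of the standard basis vectors, and define

$$\nu=\sum_{i=1}^n(\mathbf 1_{\bar e_i}-\mathbf 1_{\bar e_{n+i}}),\qquad H_\sigma=\operatorname{span}\{\bar e_i-\bar e_{n+\sigma(i)}:i\le n\}.$$

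Then $\nu$ sums to zero on every coset of every $H_\sigma$. Also $\nu\ne0$. Otherwise some $\sigma$ would place every $e_i-e_{n+\sigma(i)}$ in $Z$, contradicting (2).

**Step 2: an intermediate time scale.** Enumerate the vectors $a\notin Z$ with $\|a\|_1\le1$. Each has $h_m^a\in\mathcal B$. For fixed $j$ and large $m$, the first $j$ of them satisfy $\rho_m(a)\le2^{-2j^2}R_m$.

Apply Lemma A.3 to these $j$ functions and sum the bounds. Among the $j^2$ scales $L=2^{-i}R_m$ with $j^2<i\le2j^2$, one must satisfy

$$L^{-2}\int_L^{2L}\log(1/|h_m^a|)\le 4C/j$$

for all $j$ vectors. Letting $j$ grow slowly with $m$, we obtain $L_m\to\infty$ with $L_m=o(R_m)$ and

$$\int_{L_m}^{2L_m}\log(1/|h_m^a|)=o(L_m^2)\qquad\text{for each }a\notin Z\text{ with }\|a\|_1\le1.\tag{3}$$

**Step 3: a rich window.** For $t_k\le R_m$, let $\sigma_m(k)$ attain $\operatorname{dist}_{t_k}(X_m,Y_m)$. For each $\sigma$, place mass $1/L_m$ at every point $k\Delta/L_m\in[1,2]$ with $\sigma_m(k)=\sigma$. Along a subsequence these measures converge weakly to measures $p_\sigma(x)\,dx$ with $\sum_\sigma p_\sigma=1/\Delta$. Choose a common Lebesgue point $x_0\in(1,2)$ of the densities, and let $\Sigma=\{\sigma:p_\sigma(x_0)>0\}$.

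Since $1/\Delta>b$, there are positive integers $Q_0,P_\sigma$ and a rational $\kappa>0$ with

$$P_\sigma/Q_0+2\kappa<p_\sigma(x_0)\quad(\sigma\in\Sigma),\qquad P:=\sum_{\sigma\in\Sigma}P_\sigma>bQ_0 .$$

Apply Proposition A.1 with each $H_\sigma$ listed $P_\sigma$ times, obtaining $U$, $w$ and matrices $B_\sigma$. For large $r$, the integers $Q=rQ_0$ and $K=Q+1$ satisfy $K\le rP/b-2Pw^2$. A nonzero polynomial cannot vanish on a product of unit circles, so these data form a template with $r_\sigma=rP_\sigma$. Let $q,\gamma$ be its constants from Proposition A.2.

By the Lebesgue point property, there is $\delta>0$ with $x_0+\delta<2$ such that, for $\sigma\in\Sigma$, the mean of $p_\sigma$ exceeds $r_\sigma/Q+2\kappa$ on each of the $q$ equal parts of $[x_0,x_0+\delta]$. Set $s=\lfloor x_0L_m\rfloor$ and $T=Q\lfloor\delta L_m/Q\rfloor$. For large $m$, the interval $[s,s+T]$ is a window inside $[L_m,2L_m]$, and $\sigma_m$ is $q$-rich on it.

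**Step 4: the contradiction.** Lift the basis of $U$ to $a^1,\dots,a^w\in\mathbb Q^{2n}\setminus Z$. After a common rescaling, $\|a^i\|_1\le1$. Let $u=(h_m^{a^1},\dots,h_m^{a^w})$.

Each row of $B_\sigma$ combines the $a^i$ into an element of $Z+\operatorname{span}\{e_i-e_{n+\sigma(i)}\}$. So, at a slot of type $\sigma\in\Sigma$ in the window,

$$\|B_\sigma u(t_k)\|=O(e^{-c'R_m}+e^{-R_m})\le e^{-T}$$

for large $m$. Proposition A.2 gives $|h_m^{a^1}|\le e^{-\gamma T}$ on an interval of length $T/3$. The integral in (3) is then at least $\gamma T^2/3$, which is not $o(L_m^2)$. ∎

### A.3. Untrackable regime

We use the following consequence of the theorem of Beurling & Malliavin (1967). If a real sequence $(\lambda_k)$ has upper density below $1$, then the functions $e^{i\lambda_kx}$ are incomplete in $L^2(-\pi,\pi)$. Take the Fourier transform of a vector orthogonal to them, and then its real or imaginary part. After scaling, this gives a nonzero element of $\mathcal B$ that vanishes on the sequence.

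Split the schedule according to $k\bmod b$. Each class has upper density below $1$. For $j=1,\dots,b$, choose $h_j\in\mathcal B$ vanishing on class $j$, with $\sup|h_j|=3^{-j}$. Let $X$ consist of the sums $\sum_{j\in S}h_j$ with $|S|$ even, and $Y$ of those with $|S|$ odd. Each has $2^{b-1}\le n$ members, and we pad both with zeros.

At a time in class $j$, adding or removing $j$ from $S$ matches the two snapshots. No nonempty sum is identically zero, so $X$ has one more zero trajectory than $Y$. ∎

## B. Interpolation for Polynomial Trajectories

### B.1. Proof of Proposition A.1

**Notation.** Let $V$ have dimension $w\ge1$ over a field $\mathbb K$, with subspaces $H_1,\dots,H_P$. Its *maximal slope* is

$$\mu=\max_{0\ne U\subseteq V}\frac{\sum_\ell\dim(U\cap H_\ell)}{\dim U}.$$

Write $H^\perp\subseteq V^*$ for the annihilator of $H$.

**Proof idea.** We show that $\mu\ge P/b$, and that interpolation on a subspace of maximal slope has no solution of low degree. The slope bound is proved in characteristic two.

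**Lemma B.1.** *Let $\mathbb K$ be infinite and $r\ge1$. Every infinite subset of $\mathbb K$ contains distinct points $\tau_{\ell j}$ ($\ell\le P$, $j\le r$) such that the $\mathbb K[z]$-module*

$$\mathcal M=\{u\in V^*[z]:u(\tau_{\ell j})\in H_\ell^\perp\text{ for all }\ell,j\}$$

*has a basis $u_1,\dots,u_w$ with linearly independent leading coefficients, whose degrees $K_i$ satisfy*

$$\sum_iK_i=r\sum_\ell\dim H_\ell,\qquad\max_iK_i\le r\mu+2Pw .$$

Independence of the leading coefficients implies

$$\deg\sum_ic_iu_i=\max_i(\deg c_i+K_i)\qquad(c_i\in\mathbb K[z]).\tag{4}$$

*Proof.* Start with a constant basis and impose the conditions one at a time. To impose $H$, order the basis by increasing degree. Choose a new point $\tau$ at which, for each $i$, the restrictions $u_1(\tau)|_H,\dots,u_i(\tau)|_H$ have the same rank as $u_1|_H,\dots,u_i|_H$ have over $\mathbb K(z)$. Only finitely many points are excluded.

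Call $i$ a *pivot* if this rank increases at $i$. There are $\dim H$ pivots. From each other vector, subtract a constant combination of earlier pivot vectors so that its restriction to $H$ vanishes at $\tau$. Then multiply the pivot vectors by $z-\tau$. The result is a basis of the new module, with independent leading coefficients. The pivot degrees rise by one and the other degrees stay fixed.

A *round* imposes $H_1,\dots,H_P$ once each. Performing $r$ rounds gives the formula for $\sum K_i$. Let $S_q$ be the sum of the $q$ largest degrees. We prove by induction on $r$ that

$$\Phi_q:=S_q-r\mu q-2Pq(w-q)\le0\qquad(0\le q\le w).$$

This holds for $r=0$, and always holds for $q=0$ and $q=w$. Suppose that after a round $\Phi$ has a positive maximum at some $0<q<w$. Consider the gap between the $q$-th and $(q+1)$-th largest degrees before that round.

If the gap was at most $P$, it is now at most $2P$. Then $2\Phi_q-\Phi_{q-1}-\Phi_{q+1}\le2P-4P<0$, contradicting maximality.

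If the gap exceeded $P$, the lowest $w-q$ vectors stayed lowest throughout the round, and their span $E$ over $\mathbb K(z)$ did not change. When $H_\ell$ was imposed, the upper $q$ vectors contained $\dim H_\ell-\operatorname{rank}(E|_{H_\ell})$ pivots. Evaluate a polynomial basis of $E$ at a point where it remains independent, and let $E_0\subseteq V^*$ be the span of the values. Rank cannot increase under evaluation, so the number of upper pivots is at most $\dim(H_\ell\cap E_0^\perp)$. Since $\dim E_0^\perp=q$, the round increased $S_q$ by at most $\mu q$. This contradicts the induction hypothesis.

The case $q=1$ gives the degree bound. ∎

Now let $\mathbb K=\mathbb Q$. For a full lattice $\Lambda\subset V$, put $\bar V=\Lambda/2\Lambda$, and let $\bar H_\ell$ be the image of $\Lambda\cap H_\ell$.

**Lemma B.2.** *For every $\mu'>\mu$, each full lattice $\Lambda_0$ is contained in a full lattice $\Lambda$ for which $(\bar V,\bar H_\ell)$ has maximal slope at most $\mu'$, even after extending scalars to $\overline{\mathbb F}_2$.*

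*Proof.* Choose integers $r,K$ with $r\mu+2Pw\le K\le r\mu'$, and apply Lemma B.1 with integer points. By (4), the elements of $\mathcal M$ of degree less than $K$ form a space of dimension $wK-r\sum_\ell\dim H_\ell$. The interpolation conditions are therefore independent in these degrees. By duality, the map

$$\Psi:\bigoplus_{\ell,j}H_\ell\to V^K,\qquad(h_{\ell j})\mapsto\Big(\sum_{\ell,j}\tau_{\ell j}^{\,i}h_{\ell j}\Big)_{0\le i<K}$$

is injective.

Consider lattices $\Lambda\supseteq\Lambda_0$ for which $[\Lambda:\Lambda_0]$ is a power of two. The map $\Psi$ induces a homomorphism

$$\bigoplus_{\ell,j}(\Lambda\cap H_\ell)/(\Lambda_0\cap H_\ell)\to(\Lambda/\Lambda_0)^K.$$

Its kernel lies in the fixed finite group $\Psi^{-1}(\Lambda_0^K)/\bigoplus_{\ell,j}(\Lambda_0\cap H_\ell)$. Hence the integer

$$\mathcal E(\Lambda)=r\sum_\ell\log_2[\Lambda\cap H_\ell:\Lambda_0\cap H_\ell]-K\log_2[\Lambda:\Lambda_0]$$

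is bounded above. Choose $\Lambda$ maximizing it.

For a subspace $\bar U\subseteq\bar V$ with preimage $\tilde U\subseteq\Lambda$, the lattice $\Lambda'=\frac12\tilde U$ contains $\Lambda$. It satisfies $[\Lambda':\Lambda]=|\bar U|$ and $[\Lambda'\cap H_\ell:\Lambda\cap H_\ell]=|\bar U\cap\bar H_\ell|$. Thus

$$0\ge\mathcal E(\Lambda')-\mathcal E(\Lambda)=r\sum_\ell\dim(\bar U\cap\bar H_\ell)-K\dim\bar U ,$$

which is the claim over $\mathbb F_2$.

Let $\bar\mu$ be the maximal slope over $\overline{\mathbb F}_2$. The function $f(U)=\sum_\ell\dim(U\cap\bar H_\ell)-\bar\mu\dim U$ is nonpositive and satisfies $f(U+U')+f(U\cap U')\ge f(U)+f(U')$. So there is a unique largest subspace on which $f$ vanishes, and it is nonzero. The coordinatewise Frobenius map preserves this subspace, so its reduced echelon basis has entries in $\mathbb F_2$. Hence $\bar\mu\le\mu'$. ∎

**Lemma B.3.** *Let $\nu:\Lambda\to\mathbb Z$ be nonzero, with total sum zero and fewer than $2^{b+1}$ support points. There are $1\le j\le b$ and a nonzero $j$-linear form $\omega$ on $\bar V^*$ with the following property. If $\nu$ sums to zero on every coset of a subspace $H$, then $\omega$ vanishes on $(\bar H^\perp)^j$.*

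*Proof.* Divide $\nu$ by the greatest common divisor of its values, and let $S$ be the set where it is odd. Then $S$ is nonempty and $|S|$ is even.

For $a\in\mathbb Z$, let $\beta_s(a)=\binom a{2^s}\bmod2$. By Lucas' theorem, $\beta_s(a)$ is the $s$-th digit of the $2$-adic expansion of $a$. Moreover, $\binom ai\bmod 2$ is the product of the $\beta_s(a)$ over the powers $2^s$ in the binary expansion of $i$. For $\phi\in\operatorname{Hom}(\Lambda,\mathbb Z)$, call $\beta_s\circ\phi$ a *digit of weight $2^s$*.

Digits separate points, so every function $S\to\mathbb F_2$ is a polynomial in digits. In particular, some product of digits has odd sum over $S$. Among such products, minimize the total weight. Subject to that, maximize the number of factors. Let the result be $\prod_{i\le j}\beta_{s_i}\circ\phi_i$. We have $j\ge1$ because $|S|$ is even.

Every proper subproduct has even sum. Therefore $\prod_i(\beta_{s_i}\circ\phi_i+c_i)$ has odd sum for every $c\in\mathbb F_2^j$. All $2^j$ patterns of these digits thus occur on $S$, which gives $j\le b$.

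For $\psi_1,\dots,\psi_j\in\operatorname{Hom}(\Lambda,\mathbb Z)$, define

$$\omega(\psi_1,\dots,\psi_j)=\sum_{x\in S}\prod_{i\le j}\beta_{s_i}(\psi_i(x))\in\mathbb F_2 .$$

Vandermonde's identity gives, modulo two,

$$\beta_s(a+a')=\beta_s(a)+\beta_s(a')+\sum_{0<i<2^s}\binom ai\binom{a'}{2^s-i}.$$

Each term of the last sum is a product of at least two digits, of total weight $2^s$. Substituted into $\omega$, it yields a product of the minimal total weight with more than $j$ factors, whose sum is even. So $\omega$ is additive in each argument and descends to $\bar V^*$. It is nonzero at $(\phi_1,\dots,\phi_j)$.

Since $\Lambda/(\Lambda\cap H)$ is free, each element of $\bar H^\perp$ lifts to a homomorphism vanishing on $\Lambda\cap H$. For such lifts, the product defining $\omega$ is constant on cosets of $\Lambda\cap H$. Its sum against $\nu$ is zero. ∎

**The slope bound.** Assume the hypotheses of Proposition A.1 and fix $\mu'>\mu$. Apply Lemma B.2 to a lattice containing the support of $\nu$. Since $2n<2^{b+1}$, Lemma B.3 supplies a form $\omega$. Extend scalars to $\overline{\mathbb F}_2$ and apply Lemma B.1 to $(\bar V,\bar H_\ell)$ with an arbitrary $r$.

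The resulting $u_i$ form a basis over the field of rational functions, so some polynomial $\omega(u_{i_1}(z),\dots,u_{i_j}(z))$ is nonzero. It vanishes at all $rP$ interpolation points, and its degree is at most $b(r\mu'+2P\dim V)$. Letting $r\to\infty$ and then $\mu'\downarrow\mu$ gives

$$\mu\ge P/b .$$

**Conclusion.** Let $U\subseteq V$ attain $\mu$, and now write $w=\dim U$. The system $(U,U\cap H_\ell)$ has maximal slope $\mu$, and $\sum_\ell\dim(U\cap H_\ell)=\mu w$. Lemma B.1 over $\mathbb Q$ gives

$$\min_iK_i\ge r\mu w-(w-1)(r\mu+2Pw)\ge rP/b-2Pw^2\ge K .$$

By (4), the linear system in Proposition A.1 has full column rank at one rational choice of points. Some maximal minor is therefore a nonzero rational polynomial in those points. ∎

### B.2. Proof of Theorem 5.1

We may take $m=\lceil bK+C_n\sqrt K\rceil$. Suppose two populations have equal snapshots but differ as multisets. Let $V$ be the rational span of their trajectories, put $\nu=\sum_i(\mathbf 1_{x_i}-\mathbf 1_{y_i})$, and let $H_\sigma=\operatorname{span}\{x_i-y_{\sigma(i)}\}$.

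Assign to each time a permutation matching the snapshots. If $\sigma$ is assigned $m_\sigma$ times, list $H_\sigma$ with multiplicity $\lfloor m_\sigma/r\rfloor$, where $r=\lceil\sqrt K\rceil$. Then $m-n!\,r\le rP\le m$. For suitable $C_n$ and large $K$, this gives $K\le rP/b-8Pn^2$, so Proposition A.1 applies.

Take a basis of $U$ and a coordinate of $\mathbb R^d$ in which some basis element is nonzero. That coordinate of the basis is a nonzero solution of the interpolation system at algebraically independent points, a contradiction.

For the converse, split the times into $b$ classes of size at most $K-1$. Use the construction of Appendix A.3 with polynomials $h_j$, scaled so that no nonempty subset sums to zero. ∎

## C. Proof of Proposition A.2 (From Polynomials to Bandlimited Trajectories)

**Proof idea.** We bound one determinant from both sides. Jitter keeps it above $e^{-O(T^2/q)}$ after a small fraction of the times is replaced. A function violating the proposition would force it below $e^{-\Omega(T^2)}$.

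### C.1. A Cartan-type estimate

Write $\mathbb D_r=\{z\in\mathbb C:|z|\le r\}$. Suppose $g$ is entire, $|g|\le1$ on $\mathbb D_2$, and $|g(z_0)|\ge e^{-a}$ for some $z_0\in\mathbb D_1$. Then

$$\int_{-1}^1\log(1/|g(x)|)\,dx\le C_0a\tag{5}$$

with $C_0$ absolute. To see this, write $-\log|g|$ as a nonnegative harmonic function plus Green functions of the disc of radius $2$. Each summand $\varphi$ satisfies $\int_{-1}^1\varphi\le C_0\varphi(z_0)$. For the harmonic part, and for poles of modulus at least $3/2$, this is Harnack's inequality. For the other poles, the integral is bounded above and $\varphi(z_0)$ is bounded away from zero.

**Lemma C.1.** *For all $\beta,\Gamma>0$ and $\epsilon\in(0,1)$ there is $C_1$ with the following property. Let $G$ be entire on $\mathbb C^M$, with $|G|\le1$ on $\mathbb D_4^M$ and $\max_{\mathbb D_2^M}|G|\ge e^{-a_0}$. Suppose the coordinates can be queried in an adaptive order. Each query returns a random point of $[-1,1]$ whose conditional density, given the past, is at most $\beta$.*

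*Then, with probability at least $1-e^{-\Gamma M}$, a suitable strategy finds $z\in\mathbb D_2^M$ such that $|G(z)|\ge e^{-C_1a_0}$ and all but $\epsilon M$ coordinates of $z$ equal their returned values.*

*Proof.* We fix the coordinates one at a time. Suppose $f$ of them are still free. For $s\in\mathbb R^f$, let $\Phi(s)$ be the maximum of $\log|G|$ when the free coordinates range over $|z_i|\le2^{1+s_i}$. Put $a=-\Phi(0)$.

By the three-circles theorem in several variables, $\Phi$ is convex. Also $\Phi(\mathbf 1)\le0$, and $0$ is the average of $\mathbf 1,-e_1,\dots,-e_f$. Hence some $i$ satisfies

$$\Phi(-e_i)\ge-a-a/f .$$

Temporarily freeze the other free coordinates at a maximizer for $\Phi(-e_i)$, and let $g(z_i)=e^aG(z)$. Then $|g|\le1$ on $\mathbb D_2$ and $\max_{\mathbb D_1}|g|\ge e^{-a/f}$.

Query coordinate $i$ and call the answer $y$. For a constant $\lambda$ to be chosen, declare success if $|g(y)|\ge e^{-\lambda a/f}$. By (5) and Markov's inequality, the conditional probability of failure is at most $C_0\beta/\lambda$. On success, fix $z_i=y$, which multiplies $a$ by at most $1+\lambda/f$. On failure, fix $z_i$ at its value in a maximizer for $\Phi(0)$, which leaves $a$ unchanged.

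Stop when $f\le\epsilon M/2$ and maximize over the remaining coordinates. The final value of $a$ is at most $a_0e^{2\lambda/\epsilon}$. The probability of at least $\epsilon M/2$ failures is at most $2^M(C_0\beta/\lambda)^{\epsilon M/2}$. This is below $e^{-\Gamma M}$ for large $\lambda$. ∎

### C.2. Proof of the proposition

**Notation and constants.** Put $J=T/Q$, $N=KJ$, $M=J\sum_\sigma r_\sigma$ and $\zeta(t)=e^{2\pi i(t-s)/T}$. Set

$$\eta=\min\{1,(K/Q-1)/2\},\qquad\gamma=\eta/20 .$$

Choose $\alpha\in(0,\eta)$ so small that $D=\lfloor\alpha T\rfloor$ satisfies

$$2^D\binom{N+D}D^2\le e^{\gamma T}\tag{6}$$

for large $T$. Choose $\epsilon\in(0,1)$ with $\epsilon M\le\alpha T/2$. These constants, and all constants $C$ below, depend only on the template. We choose $q$ last, and take $T$ large in terms of $q$.

Give the polynomials $v\in\mathbb C[\zeta]^w$ of degree less than $N$ the Euclidean norm of their coefficients. For each $(\sigma,j)$, take the $J$ times in $[s,s+T)$ with $\zeta(t)^J=\tau_{\sigma j}$. Together these form a reference point $z^*\in\mathbb R^M$. Each coordinate $i$ inherits a type $\sigma_i$ and a block. For $z\in\mathbb C^M$, define

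$$A(z)v=\big(B_{\sigma_i}v(\zeta(z_i))\big)_{i\le M}.$$

**Lower bound.** Write $v(\zeta)=\sum_{0\le l<J}\zeta^lv_l(\zeta^J)$ with $\deg v_l<K$. For $|\tau|=1$, Parseval's identity gives

$$\sum_{\zeta^J=\tau}\|B_\sigma v(\zeta)\|^2=J\sum_l\|B_\sigma v_l(\tau)\|^2 .$$

By the definition of a template, the least singular value of $A(z^*)$ is thus bounded below by a positive constant independent of $T$. There are at most $e^{CT}$ maximal minors. By Cauchy–Binet, one of them, $G(z)$, has $|G(z^*)|\ge e^{-CT}$.

If $|\operatorname{Im}z_i|\le2T/q$ for all $i$, then

$$\|A(z)\|\le e^{CT/q},\qquad|G(z)|\le e^{CT^2/q}.\tag{7}$$

Rescale each coordinate so that its block becomes $[-1,1]$. Then $e^{-CT^2/q}G$ satisfies the bounds in Lemma C.1 with $a_0=2CT^2/q$.

Fix a window and a $q$-rich typing in advance. Answer a query by choosing uniformly an unused slot of the required type in the required block, and revealing its time $t_k$. At most $r_\sigma(T/(qQ)+1)$ coordinates share a type $\sigma$ and a block. So at least $\kappa T/(2q)$ suitable slots always remain unused. Their times are independent of the past, and the slots have disjoint interiors. After rescaling, the conditional density of the answer is at most $\beta=1/(\kappa\theta\Delta)$, which does not depend on $q$.

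Apply Lemma C.1 with $\Gamma=Q(1+\Delta^{-1}\log n!)$. Except with probability $e^{-\Gamma M}$, there exists $z$ with $|\operatorname{Im}z_i|\le T/q$ and

$$|G(z)|\ge e^{-2C_1CT^2/q},\tag{8}$$

such that all but $\alpha T/2$ of its coordinates are measurement times of the correct type. The existence of such a $z$ depends only on the schedule.

For each $T$ there are at most $(T^2+1)(n!)^{T/\Delta}$ pairs of a window and a typing. Since $M\ge T/Q$, the total failure probability is at most $(T^2+1)e^{-T}$. By Borel–Cantelli, almost surely such a $z$ exists for every sufficiently long window and every $q$-rich typing.

**One approximate solution.** Suppose $u$ satisfies the hypothesis of the proposition, but $\|u(x_1)\|>e^{-\gamma T}$ at a point $x_1$ of the middle third. Let $p=\lfloor\eta T/3\rfloor$ and

$$\psi(t)=\left(\frac{\sin(\pi\eta(t-x_1)/p)}{\pi\eta(t-x_1)/p}\right)^p .$$

Then $|\psi|\le1=\psi(x_1)$. For $t$ in the window and integers $l\ne0$, we have $|t+lT-x_1|\ge|l|T/3$, and so $|\psi(t+lT)|\le(\pi|l|)^{-p}$.

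The function $\psi u$ is integrable, with spectrum in $[-\pi(1+\eta),\pi(1+\eta)]$. Its periodization $\sum_l(\psi u)(t+lT)$ is therefore a Laurent polynomial in $\zeta(t)$, with exponents of absolute value at most $(1+\eta)T/2$. On the window it differs from $\psi u$ by $O(\pi^{-p})$. Multiplying by a power of $\zeta$ gives a polynomial $v$ of degree at most $(1+\eta)T$ such that

$$\|v(\zeta(x_1))\|\ge\tfrac12e^{-\gamma T},\qquad\|B_{\sigma(k)}v(\zeta(t_k))\|\le e^{-6\gamma T}\tag{9}$$

at every slot with type in $\Sigma$.

**Many approximate solutions.** Let $\|\cdot\|_1$ be the sum of the norms of the coefficients. For any scalar polynomial $g$ of degree at most $D$, the product $gv$ has degree less than $N$, and

$$\|g\|_1\|v\|_1\le2^D\binom{N+D}D^2\|gv\|_1 .\tag{10}$$

To prove (10), scale $g\neq0$ so that $g=g_1g_2$, where $g_1$ is a product of factors $1-a\zeta$ and $g_2$ is a product of factors $\zeta-a$, always with $|a|\le1$. Then $\|g\|_1\le2^D$. The coefficients of $1/g_1$ are dominated by those of $(1-\zeta)^{-D}$, whose first $N+1$ coefficients sum to $\binom{N+D}D$. Hence $\|g_2v\|_1\le\binom{N+D}D\|gv\|_1$. Reversing the order of the coefficients handles $g_2$ in the same way.

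By (6), (9) and (10), we have $\|g\|_1\le2\sqrt N\,e^{2\gamma T}\|gv\|$. Consequently

$$\|B_{\sigma(k)}(gv)(\zeta(t_k))\|\le2\sqrt N\,e^{-4\gamma T}\|gv\| .$$

**Upper bound.** Take $z$ as in (8), and require $g(\zeta(z_i))=0$ at its exceptional coordinates. The resulting products $gv$ form a space of dimension at least $D+1-\alpha T/2\ge\alpha T/2$. On this space $A(z)$ has norm at most $e^{-3\gamma T}$.

The square submatrix defining $G(z)$ thus has at least $\alpha T/2$ singular values that are at most $e^{-3\gamma T}$. Bounding the others by (7), we obtain

$$|G(z)|\le\exp(-\alpha\gamma T^2+CT^2/q).$$

None of $\alpha,\gamma,C,C_1$ depends on $q$. For $q>(2C_1+1)C/(\alpha\gamma)$, this contradicts (8). ∎

## D. Proof of Proposition 4.5 (Equally Spaced Measurements)

**Trackable regime ($\Delta<1/n$).** Suppose $X$ and $Y$ have equal snapshots. Cancel their common trajectories, and assume that some remain. Choose a unit vector $e$ such that $\langle e,x_1-y_j\rangle\not\equiv0$ for every remaining $y_j$. The product of these functions is nonzero, has exponential type at most $n\pi$, and vanishes at every $k\Delta$.

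Carlson's theorem states that an entire function of exponential type below $\pi$ that vanishes on the nonnegative integers is zero (Boas, 1954). Since $n\Delta<1$, rescaling time gives a contradiction.

**Untrackable regime ($\Delta\ge1/n$).** Put $\Omega=\pi/(n\Delta)\le\pi$ and $\phi_j=(4j+1)\pi/(2n)$, with indices taken modulo $n$. Let

$$x_j(t)=\cos(\Omega t+\phi_j),\qquad y_j(t)=\cos(-\Omega t+\phi_j).$$

Then $x_j(k\Delta)=y_{j+k}(k\Delta)$, so all snapshots agree. An identity $x_i\equiv y_j$ would require $\phi_i+\phi_j=(2i+2j+1)\pi/n$ to lie in $2\pi\mathbb Z$, which is impossible. ∎
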